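# How large must a single input/output sample be? The critical dimension for Sobol' index estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every fixed $d$, a Sobol' index of order $d$ of a smooth enough model can be estimated at rate $\sqrt n$ from one i.i.d. sample. We ask how large $n$ must be, as a function of $d$, for this rate to be available. For uniform inputs and regression functions with bounded partial derivatives, we obtain the exact exponential order of the minimax risk when $d$ is proportional to $\log n$. The parametric rate appears at a sharp threshold $n=e^{\gamma_2d+o(d)}$. One-step estimators, whatever regression method they use, have their own sharp threshold $e^{\gamma_1d+o(d)}$, and $\gamma_1>2\gamma_2$. Both constants come from a single concave maximization problem on $[0,1]$. When all partial derivatives are bounded by one, $2<e^{\gamma_2}<2.5$ and $6<e^{\gamma_1}<11$.

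## 1 Introduction

Let $Y=G(V_1,\dots,V_p)$ be the output of a model with random inputs, let $X$ be a group of $d$ inputs, and set $m(x)=\mathbb E[Y|X=x]$. The closed Sobol' index of $X$ is
$$
S^X=\frac{T-\mathbb E[Y]^2}{\mathrm{Var}(Y)},\qquad T=\mathbb E[m(X)^2].
$$
Only $T$ is difficult to estimate. A Pick-Freeze design turns it into an ordinary expectation, and the resulting error bounds do not depend on $d$ [12]. Often, however, one has only an i.i.d. sample $(X_i,Y_i)_{i\le n}$.

From such a sample, nearest neighbors reach the rate $\sqrt n$ for $d\le3$ [5]. Building on Doksum and Samarov [6], Da Veiga, Gamboa, Klein, Lagnoux and Prieur [3] lift this restriction. They insert high-order mirror-type kernel estimators of $m$ into a one-step formula, and obtain an efficient central limit theorem for every $d$ under smoothness of order $\alpha>d/2$. Dette and Han [4] reach the same conclusion for general cross-fitted regression estimators with error $o_{\mathbb P}(n^{-1/4})$. For a known design, the theory of quadratic functionals lowers the required smoothness to $d/4$ [1, 2, 15, 20].

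These results let $n$ grow while $d$ stays fixed. Once $\alpha$ is proportional to $d$, as in [3], the dimension disappears from the exponents and survives only in unspecified constants. Yet $d$ is often large, since a total index corresponds to $d=p-1$. This leads to our question: *for which pairs $(n,d)$ is the parametric rate actually available?*

We answer it for classes defined by sup-norm bounds on partial derivatives. The best estimator reaches the rate $\sqrt n$ up to the dimension $(\log n)/\gamma_2$, and the best one-step estimator up to $(\log n)/\gamma_1$. Beyond these dimensions we find the exact slower rates. Since $\gamma_1>2\gamma_2$, the one-step principle needs more than the square of the optimal sample size. This holds even for infinitely smooth regression functions, for which fixed-dimensional theory finds nothing to improve.

Dependence on the dimension has mostly been studied in information-based complexity. The curse of dimensionality is known for uniform approximation of $C^\infty$ functions [19] and for integration of finitely smooth functions [10]. Precise results exist for tensor products of Hilbert spaces and of random fields, whose spectra are explicit [14, 16]. In statistics, Zhu [21] tracks the dependence of regression rates on the order of smoothness, mainly for one variable. We know of no earlier exact exponent for the sup-norm classes considered here, either for $T$ or for the estimation of $m$.

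These classes are not ellipsoids, and adding up their exponentially many constraints would change the exponent. We instead relax the class to a convex set of covariance operators and maximize a trace power over it in dimension one. The maximizer yields both the approximation spaces and the least favorable functions in every dimension. Several ingredients are borrowed:

- Quadratic relaxations in minimax theory come from [7, 13], and their rounding by random signs from [18].
- Tensorizing a dual solution is the device used by Lovász [17].
- The second-order correction follows [15, 20], and the mixture bound is Ingster's [11].

Section 2 describes the model. Section 3 introduces the extremal problem and two estimators, and Section 4 contains the main results. Section 5 relates them to existing methods, and Section 6 gives numerical values. All proofs are in Appendix A.

## 2 Setting

### 2.1 Model and purpose

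As in [3], we observe $n\ge4$ independent copies of $(X,Y)$. The benchmark is the oracle
$$
T_n^*=\frac1n\sum_{i=1}^n\big(2Y_i-m(X_i)\big)m(X_i),
$$
which is asymptotically efficient in the model where the law of $X$ is unknown [3, 6]. A *one-step estimator* is any statistic
$$
\frac1n\sum_{i=1}^n\big(2Y_i-\widehat m_i(X_i)\big)\widehat m_i(X_i),\tag{1}
$$
where the function $\widehat m_i$ is built in an arbitrary measurable way from the observations other than $(X_i,Y_i)$. This covers both estimators of [3] with deterministic bandwidths, as well as cross-fitting.

### 2.2 Notation and assumptions

Fix $r\in\{1,2,\dots,\infty\}$ and positive numbers $M_j$, indexed by the integers $0\le j\le r$, with $M_0=1$. Let $\mathcal F_d$ be the set of functions $f$ on $[0,1]^d$ whose derivatives $\partial^\beta f$, for $\max_i\beta_i\le r$, exist, are continuous and satisfy
$$
\|\partial^\beta f\|_\infty\le M_\beta:=M_{\beta_1}\cdots M_{\beta_d}.
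$$
The main example is $r=\infty$ and $M_j=L^j$. The choice $M_j=j!L^j$ gives a class of analytic functions, and $r=1$ gives bounded mixed first derivatives. Isotropic smoothness is treated in Proposition 4.4.

Fix $B\ge2$, and let $\mathcal P_d$ be the set of laws of $(X,Y)$ satisfying the following assumptions.

**(A1)** $X$ is uniform on $[0,1]^d$.

**(A2)** $\mathbb E[Y^4|X]\le B$ and $\mathrm{Var}(Y)\ge1/B$.

**(A3)** $m\in\mathcal F_d$.

The larger model $\mathcal P'_d$ is obtained by replacing (A1) with:

**(A′1)** $X$ has an unknown density on $[0,1]^d$, bounded above by $B$.

We study
$$
R_s(n,d)=\inf_{T_n}\ \sup_{\mathcal P_d}\ \mathbb E|T_n-T|,\qquad s\in\{1,2\},
$$
where the infimum runs over one-step estimators for $s=1$ and over all estimators for $s=2$. The index $s$ will be the order of the correction that attains the risk. We write $\|\cdot\|$ for the Lebesgue $L^2$ norm and $|\cdot|$ for the Euclidean norm. For a multi-index, $|\beta|=\sum_i\beta_i$. The constants $c,C$ never depend on $n$ or $d$.

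## 3 Estimation procedure and preliminary results

### 3.1 A one-dimensional extremal problem

Call a finite family $\psi=(\psi_1,\dots,\psi_J)$ of polynomials *admissible* if
$$
|\psi^{(j)}(x)|\le M_j\qquad\text{for all }x\in[0,1]\text{ and }0\le j\le r.
$$
It defines the positive operator $Q_\psi f=\sum_i\langle f,\psi_i\rangle\psi_i$ on $L^2([0,1])$. The nonzero operators obtained in this way form a convex set $\mathcal Q$, and they have trace at most one. For $0<q\le1$, let
$$
\Lambda(q)=\sup_{Q\in\mathcal Q}\ \log\operatorname{tr}Q^q\ \in[0,\infty].\tag{2}
$$
This is a concave maximization problem. Our rates and thresholds are
$$
\rho_s(\gamma)=\sup_{0<q\le1}\frac{s(1-q)\gamma-\Lambda(q)}{q+s(1-q)},\tag{3}
$$
$$
\gamma_1=\inf_{0<q<1/2}\frac{2\Lambda(q)}{1-2q},\qquad
\gamma_2=\inf_{0<q<2/3}\frac{2\Lambda(q)}{2-3q}.\tag{4}
$$

**Lemma 3.1.** *Let $s\in\{1,2\}$.*

*(i) One has $0<2\gamma_2<\gamma_1<\infty$.*

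*(ii) The function $\rho_s$ is 1-Lipschitz. On $(0,\infty)$, the ratio $\rho_s(\gamma)/\gamma$ is nondecreasing with values in $[0,1)$.*

*(iii) One has $\rho_s(\gamma)>\gamma/2$ if $\gamma>\gamma_s$, and $\rho_s(\gamma)<\gamma/2$ if $0<\gamma<\gamma_s$.*

### 3.2 Approximation spaces

For a finite-dimensional space $\mathcal E$ of functions on $[0,1]^d$, write
$$
N=\dim\mathcal E,\qquad b=\sup_{f\in\mathcal F_d}\ \inf_{g\in\mathcal E}\|f-g\|^2 .
$$
The next result is the core of the upper bounds. It contains no hidden dependence on $d$.

**Proposition 3.2.** *Let $0<q<1$ be such that $\Lambda(q)<\infty$. For all $d\ge1$ and $\tau>0$, there is a space $\mathcal E$ of polynomials with*
$$
N\le e^{d\Lambda(q)}\tau^{-q},\qquad b\le2e^{d\Lambda(q)}\tau^{1-q}.
$$

**Corollary 3.3.** *For $s\in\{1,2\}$ and all $n,d$, there is a space $\mathcal E_s$ with*
$$
\frac{N^{1/s}}n+b\le6\exp\Big(-d\,\rho_s\Big(\frac{\log n}d\Big)\Big).
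$$

### 3.3 Two estimators

Split $\{1,\dots,n\}$ into two halves whose sizes differ by at most one. For each half $I$, let $g_I$ be a least squares fit on $\mathcal E$ computed from the other half, truncated to $[-1,1]$. The first estimator is of the form (1):
$$
\widehat T_n=\frac1n\sum_I\sum_{i\in I}\big(2Y_i-g_I(X_i)\big)g_I(X_i).
$$
The second one corrects its bias. Let $\Pi_I(x,x')$ be the kernel of the orthogonal projection of $L^2([0,1]^d)$ onto $\mathcal E+\mathbb Rg_I$, and set
$$
U_I=\frac1{|I|(|I|-1)}\sum_{\substack{i,j\in I\\ i\ne j}}\big(Y_i-g_I(X_i)\big)\Pi_I(X_i,X_j)\big(Y_j-g_I(X_j)\big),
\qquad
\widetilde T_n=\widehat T_n+\sum_I\frac{|I|}nU_I .
$$

**Lemma 3.4.** *Let $\delta=\min\{1,\ N\log(n)/n+b\}$. On $\mathcal P'_d$,*
$$
\mathbb E\|g_I-m\|_{L^2(P_X)}^2\le C\delta,\qquad
\mathbb E|\widehat T_n-T_n^*|\le C\big(\sqrt{\delta/n}+\delta\big).
$$
*On $\mathcal P_d$,*
$$
\mathbb E|\widetilde T_n-T_n^*|\le C\Big(\sqrt{\delta/n}+\frac{\sqrt{N+1}}n+b\Big).
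$$
*The same holds if $\mathcal F_d$ is replaced by any class of functions bounded by one.*

From now on, $\widehat T_n$ is built on $\mathcal E_1$ and $\widetilde T_n$ on $\mathcal E_2$.

## 4 Minimax rates and central limit theorems

**Theorem 4.1 (Exact exponents).** *Let $d\to\infty$ and $(\log n)/d\to\gamma\in(0,\infty)$. Then, for $s\in\{1,2\}$,*
$$
R_s(n,d)=n^{-\min\{1/2,\ \rho_s(\gamma)/\gamma\}+o(1)} .
$$
*This order is attained by $\widehat T_n$ for $s=1$, even over $\mathcal P_d'$, and by $\widetilde T_n$ for $s=2$. The minimax absolute error for $S^X$ over $\mathcal P_d$ has the same exponent as $R_2$. Moreover,*
$$
\inf_{\widehat m}\ \sup_{\mathcal P_d}\ \mathbb E\|\widehat m-m\|^2=n^{-\rho_1(\gamma)/\gamma+o(1)} .
$$

The next theorem answers the question of the introduction.

**Theorem 4.2 (Critical sample size).** *Let $s\in\{1,2\}$.*

*(i) If $\gamma>\gamma_s$, there are $\eta,C>0$ such that, whenever $n\ge e^{\gamma d}$,*
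$$
\sup_{\mathcal P'_d}\mathbb E|\widehat T_n-T^*_n|\le Cn^{-1/2-\eta}\quad(s=1),\qquad
\sup_{\mathcal P_d}\mathbb E|\widetilde T_n-T^*_n|\le Cn^{-1/2-\eta}\quad(s=2).
$$

*(ii) If $0<\gamma<\gamma_s$, there are $\eta,n_0>0$ such that, whenever $n_0\le n\le e^{\gamma d}$,*
$$
R_s(n,d)\ge n^{-1/2+\eta}.
$$
*For $s=2$, every estimator of $T$ or of $S^X$ makes an error of at least $n^{-1/2+\eta}$ with probability at least $1/4$ under some law in $\mathcal P_d$.*

Above the threshold, the limit law of [3] therefore persists in growing dimension. Write $\mu=\mathbb E[Y]$ and $v=\mathrm{Var}(Y)$, with empirical versions $\overline Y$ and $\widehat v$. Given an estimator $T_n$ of $T$, set
$$
S_n=\frac{T_n-\overline Y^2}{\max\{\widehat v,1/(2B)\}}.
$$

**Corollary 4.3 (Central limit theorem).** *Consider sequences of dimensions and laws with $n\to\infty$ and $n\ge e^{\gamma d}$. Either take $T_n=\widehat T_n$, $\gamma>\gamma_1$ and laws in $\mathcal P'_d$, or take $T_n=\widetilde T_n$, $\gamma>\gamma_2$ and laws in $\mathcal P_d$. Let*
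$$
\zeta=(2Y-m(X))m(X)-T,\qquad
\xi=\frac{\zeta-2\mu(Y-\mu)-S^X\big((Y-\mu)^2-v\big)}v .
$$
*If $\mathrm{Var}(\zeta)$ stays away from zero, then $\sqrt{n/\mathrm{Var}(\zeta)}\,(T_n-T)\to\mathcal N(0,1)$ in law. If $\mathrm{Var}(\xi)$ stays away from zero and $Y^4$ is uniformly integrable, then $\sqrt{n/\mathrm{Var}(\xi)}\,(S_n-S^X)\to\mathcal N(0,1)$ in law.*

We now turn to isotropic regularity, which is the assumption of [3]. For an integer $\alpha$, let $\mathcal C_d^\alpha$ be the set of $\alpha$ times continuously differentiable functions with $\|\partial^\beta f\|_\infty\le L^{|\beta|}$ for $|\beta|\le\alpha$.

**Proposition 4.4 (Isotropic smoothness).** *Let $\gamma_s$ be the constants for $r=\infty$ and $M_j=L^j$, and replace $\mathcal F_d$ by $\mathcal C_d^\alpha$ in (A3).*

*(i) Theorem 4.2(ii) holds for every $\alpha$.*

*(ii) For each $a>1/(2s)$ there is a finite $\overline\gamma_s(a)$ such that, if $\alpha\ge ad$, Theorem 4.2(i) holds for $\gamma>\overline\gamma_s(a)$ with suitable spaces $\mathcal E$. Moreover, $\overline\gamma_s(a)\to\gamma_s$ as $a\to\infty$.*

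Thus the classical ratios $\alpha/d>1/2$ and $\alpha/d>1/4$ already make an exponential sample size sufficient. No amount of additional smoothness brings its exponent below $\gamma_s$.

**Remark 4.5.** Some cases are not settled here. For an unknown density, the one-step threshold is exactly $\gamma_1$, but we only locate the threshold over all estimators in $[\gamma_2,\gamma_1]$. For a fixed ratio $\alpha/d$, Proposition 4.4 gives bounds and not the exact constant. Our exponents ignore factors $e^{o(d)}$, so they describe neither the critical window nor the sample size needed for a fixed accuracy. Finally, the lower bounds concern estimators based on the pairs $(X_i,Y_i)$, without access to the remaining inputs.

## 5 Comparison with existing methods

**One-step estimators.** When $d$ is fixed and $m\in\mathcal F_d$, one-step estimators are already equivalent to the oracle, and a second-order correction brings no first-order gain. For $\gamma_2<\gamma<\gamma_1$ the picture changes. The estimator $\widetilde T_n$ is still equivalent to the oracle, while every estimator of the form (1) has a worst-case bias polynomially larger than $n^{-1/2}$. No regression method can remove this bias.

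**High-order mirror-type kernels.** The first estimator of [3] uses a product of one-sided kernels $k$ of order $o>d/2$. Such a kernel satisfies $\int_0^1kP=P(0)$ for all polynomials $P$ of degree less than $o$. Bessel's inequality in the Legendre basis gives $\int k^2\ge\sum_{j<o}(2j+1)=o^2$. For uniform inputs and a bandwidth $h\le1/2$, the density estimator in the denominator therefore has variance
$$
\frac{h^{-d}(\int k^2)^d-1}{n-1}\ \ge\ \frac{(d^2/2)^d-1}{n-1}.
$$
This is small only if $\log n\ge(2-o(1))d\log d$, in line with the numerical instability reported in [3]. In contrast, $\widehat T_n$ works as soon as $\log n\ge\gamma d$ with $\gamma>\gamma_1$. It needs neither smoothness of the density nor a lower bound on it.

**Reflection and the boundary.** The second estimator of [3] reflects the data across the faces of the cube. Take $r=\infty$ and $M_j=L^j$ with $L<\pi$. If the even 2-periodic extension of $m\in\mathcal F_d$ is $C^\infty$, its nonconstant Fourier coefficients are bounded by $(L/\pi)^j$ for every $j$, so $m$ is constant. For such $L$, the exponential sample size is thus due entirely to functions that cannot be reflected smoothly.

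## 6 Numerical values

Simple test functions in (2) already locate the two thresholds.

**Proposition 6.1.** *If $r=\infty$ and $M_j=1$ for all $j$, then*
$$
2<e^{\gamma_2}<2.5,\qquad 6<e^{\gamma_1}<11 .
$$

For this class, each additional input in $X$ asymptotically multiplies the required sample size by a factor between $2$ and $2.5$. For the best one-step estimator the factor exceeds $6$.

## A Proof of the results

### A.1 Proof of the preliminary results of Section 3

We first record two elementary facts.

*Bernstein polynomials.* Let $f$ be defined on $[0,1]^d$ with values in a Euclidean space, and let $\mathsf B_Df$ be its Bernstein polynomial of degree $D$ in each variable. If $\max_i\beta_i\le D$, then $\partial^\beta\mathsf B_Df(x)$ equals $\prod_iD!/(D-\beta_i)!$ times a convex combination of finite differences of $f$ of order $\beta$ and step $1/D$. Each such difference has norm at most $D^{-|\beta|}\sup|\partial^\beta f|$. The other derivatives of $\mathsf B_Df$ vanish. Using also the variance of a binomial law, we get
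$$
\sup|\partial^\beta\mathsf B_Df|\le\sup|\partial^\beta f|,\qquad
\sup|f-\mathsf B_Df|\le\frac1{2\sqrt D}\sum_{i=1}^d\sup|\partial_if|.\tag{5}
$$

*Eigenvalues.* The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $Q_\psi$ are the squared singular values of the map $z\mapsto z\cdot\psi$ from $\mathbb R^J$ to $L^2([0,1])$. Its Hilbert–Schmidt norm is at most $\sup|\psi|$. Hence, for any bounded families,
$$
\big|\lambda_j(Q_\psi)^{1/2}-\lambda_j(Q_{\widetilde\psi})^{1/2}\big|\le\sup|\psi-\widetilde\psi|.\tag{6}
$$
Let $\psi$ be admissible and let $1\le u\le r$ be an integer. Replacing $\psi$ by its Taylor polynomials of degree $u-1$ on $l$ equal intervals gives a map of rank at most $ul$. Therefore $\sum_{j>ul}\lambda_j\le M_u^2l^{-2u}$. Since the eigenvalues decrease,
$$
\lambda_j\le C_u\,j^{-2u-1},\tag{7}
$$
where $C_u$ depends only on $u$ and $M_u$.

**Proof of Lemma 3.1.** The function $\Lambda$ has the following properties.

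- It is nonincreasing because all eigenvalues are at most one. The family $\psi=(1)$ shows that $\Lambda(1)=0$.
- It is finite for $q>1/3$, by (7) with $u=1$.
- It is positive for $q<1$. Indeed, for small $\epsilon$ the family $(\sqrt{1-\epsilon^2},\ \epsilon(2x-1))$ is admissible, and $(1-\epsilon^2)^q+(\epsilon^2/3)^q>1$.
- It tends to infinity as $q\to0$, because $\mathcal Q$ contains operators of every finite rank.

(i) These properties give $0<\gamma_s<\infty$. The last one shows that the infimum defining $\gamma_1$ can be restricted to $q\ge q_0$ for some $q_0>0$. For $q_0\le q<1/2$,
$$
\frac{2\Lambda(q)}{1-2q}\ge\gamma_2\,\frac{2-3q}{1-2q}\ge(2+q_0)\gamma_2 .
$$

(ii) The function $\rho_s$ is a supremum of affine functions with slopes in $[0,1]$ and nonpositive intercepts, and $q=1$ gives the zero function. This proves everything except $\rho_s(\gamma)<\gamma$. The ratio in (3) is at most $\gamma-\Lambda(1/2)/2$ for $q\le1/2$, and at most $2\gamma/3$ for $q\ge1/2$.

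(iii) The ratio in (3), minus $\gamma/2$, equals
$$
\frac{\gamma\,(s-(s+1)q)-2\Lambda(q)}{2(q+s(1-q))},
$$
with a denominator in $[2,4]$. If $\gamma>\gamma_s$, the numerator is positive for some $q$. If $\gamma<\gamma_s$, it is at most $-2(1-\gamma/\gamma_s)\Lambda(3/4)$ for $q\le3/4$, and at most $-\gamma/4$ for $q\ge3/4$. ∎

**Proof of Proposition 3.2.** Let $\mathcal H_D\subset L^2([0,1])$ be the space of polynomials of degree at most $D$. The degree will be chosen in the last step.

*Step 1: the problem in degree $D$.* For $j\le\min(D,r)$ and $x\in[0,1]$, define $e_{j,x}\in\mathcal H_D$ by $\langle e_{j,x},P\rangle=P^{(j)}(x)/M_j$. These vectors form a compact set $\mathcal V$. A positive operator $Q$ on $\mathcal H_D$ comes from an admissible family exactly when
$$
\langle e,Qe\rangle\le1\qquad\text{for all }e\in\mathcal V.\tag{8}
$$
These operators form a compact convex set, which contains $\epsilon\,\mathrm{Id}$ for some $\epsilon>0$. Let $Q_*$ maximize $\operatorname{tr}Q^q$ on this set, and put $z=\operatorname{tr}Q_*^q\le e^{\Lambda(q)}$.

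The operator $Q_*$ is positive definite. Otherwise, since $q<1$, we would have for small $t>0$
$$
\operatorname{tr}\big((1-t)Q_*+t\epsilon\,\mathrm{Id}\big)^q\ge(1-t)^qz+(t\epsilon)^q>z .
$$

*Step 2: the dual solution.* Let $Q$ be any symmetric operator satisfying (8), not necessarily positive. For small $t>0$, the operator $Q_*+t(Q-Q_*)$ is positive and satisfies (8). Differentiating its trace power at $t=0$ gives $\operatorname{tr}(Q_*^{q-1}Q)\le z$.

By the bipolar theorem in the space of symmetric operators, $Q_*^{q-1}/z$ lies in the convex hull of the compact set $\{0\}\cup\{ee^\top:e\in\mathcal V\}$. So there is a finite decomposition
$$
Q_*^{q-1}=z\sum_la_l\,e_le_l^\top,\qquad e_l\in\mathcal V,\quad a_l\ge0,\quad\sum_la_l\le1.\tag{9}
$$

*Step 3: tensorization.* Let $(\phi_j)$ be an orthonormal eigenbasis of $Q_*$, with eigenvalues $\lambda_j$. For a multi-index $\nu$, write $\lambda_\nu=\prod_i\lambda_{\nu_i}$ and $\phi_\nu=\phi_{\nu_1}\otimes\cdots\otimes\phi_{\nu_d}$.

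Let $P\in\mathcal F_d\cap\mathcal H_D^{\otimes d}$. Each number $\langle P,e_{l_1}\otimes\cdots\otimes e_{l_d}\rangle$ is of the form $\partial^\beta P(x)/M_\beta$, so it lies in $[-1,1]$. The $d$-th tensor power of (9) then gives
$$
\sum_\nu\lambda_\nu^{q-1}\langle P,\phi_\nu\rangle^2
=z^d\sum_{l_1,\dots,l_d}a_{l_1}\cdots a_{l_d}\,\langle P,e_{l_1}\otimes\cdots\otimes e_{l_d}\rangle^2\le z^d .
$$
We also have $\sum_\nu\lambda_\nu^q=z^d$. For $\mathcal E=\operatorname{span}\{\phi_\nu:\lambda_\nu>\tau\}$, it follows that
$$
N\le z^d\tau^{-q},\qquad
\operatorname{dist}(P,\mathcal E)^2=\sum_{\lambda_\nu\le\tau}\langle P,\phi_\nu\rangle^2\le z^d\tau^{1-q}.
$$

*Step 4: general functions.* If $f\in\mathcal F_d$, then (5) gives $\mathsf B_Df\in\mathcal F_d$ and $\|f-\mathsf B_Df\|\le dM_1/(2\sqrt D)$. Choose $D$ so that this last quantity is at most $(\sqrt2-1)(e^{d\Lambda(q)}\tau^{1-q})^{1/2}$. Since $z\le e^{\Lambda(q)}$ for every $D$, the triangle inequality concludes the proof. ∎

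**Proof of Corollary 3.3.** Put $Z=e^{d\Lambda(q)}$ and
$$
\omega(q)=\big(Z\,n^{-s(1-q)}\big)^{1/(q+s(1-q))}.
$$
By (3), we may choose $q$ with $\omega(q)\le2\exp(-d\rho_s(\log(n)/d))$. If $q=1$, then $\omega(q)=1$ and we take $\mathcal E_s=\{0\}$. Otherwise, define $\tau$ by $Z\tau^{1-q}=\omega(q)$. Then $(Z\tau^{-q})^{1/s}/n=\omega(q)$ as well, and Proposition 3.2 gives $N^{1/s}/n+b\le3\omega(q)$. ∎

**Proof of Lemma 3.4.** We use [9, Theorem 11.3], which states the following. Suppose that $|m|\le1$ and $\mathrm{Var}(Y|X)\le\sigma^2$. Let $g$ be the least squares fit on an $N$-dimensional space $\mathcal E$ from $n'$ observations, truncated to $[-1,1]$. Then, for any law of $X$ and a universal constant $c$,
$$
\mathbb E\|g-m\|^2_{L^2(P_X)}\le c\max(\sigma^2,1)\frac{(1+\log n')N}{n'}+8\inf_{f\in\mathcal E}\|f-m\|^2_{L^2(P_X)} .
$$
Together with (A′1), (A2) and $|g_I-m|\le2$, this gives the first claim.

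Fix a half $I$ and condition on the other half. Put $\Delta=m-g_I$ and $\varepsilon=Y-m(X)$. Then
$$
(2Y-g_I(X))g_I(X)-(2Y-m(X))m(X)=-2\varepsilon\Delta(X)-\Delta(X)^2 .
$$
The average of this quantity over $I$ has mean $-\|\Delta\|^2_{L^2(P_X)}$ and variance at most $C\|\Delta\|^2_{L^2(P_X)}/n$. Taking expectations and summing over the two halves gives the second claim.

Under (A1), the conditional mean of $U_I$ is $\|\Pi_I\Delta\|^2$. Since the range of $\Pi_I$ contains $g_I$ and $\mathcal E$, the remaining bias is
$$
\|\Delta\|^2-\|\Pi_I\Delta\|^2=\|m-\Pi_Im\|^2\le b .
$$
Moreover, $\mathbb E[(Y-g_I(X))^2|X]\le C$ and $\iint\Pi_I^2\le N+1$. Hoeffding's variance formula for U-statistics then bounds the conditional variance of $U_I$ by $C\|\Delta\|^2/n+C(N+1)/n^2$. The third claim follows. ∎

### A.2 Proof of Theorem 4.1

The lower bound rests on three lemmas. Fix $Q\in\mathcal Q$, generated by polynomials of degree at most $D$, where $D\ge1$. Let $\lambda_1,\dots,\lambda_J$ be its positive eigenvalues and $\phi_1,\dots,\phi_J$ the corresponding orthonormal eigenfunctions. Define $\lambda_\nu$ and $\phi_\nu$ as above, and set
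$$
A_d=8\log\big(8(D+1)^d(2dD^2+1)^d\big)=e^{o(d)} .
$$
The first lemma shows that passing from $Q^{\otimes d}$ back to functions of $\mathcal F_d$ costs only the factor $A_d$.

**Lemma A.1.** *Let $\mathcal I\subset\{1,\dots,J\}^d$ have $N\ge8$ elements, all with $\lambda_\nu\ge\tau$. For $0<\theta\le\tau/A_d$ and $\sigma\in\{-1,1\}^{\mathcal I}$, set*
$$
m_\sigma=\sqrt\theta\sum_{\nu\in\mathcal I}\sigma_\nu\phi_\nu .
$$
*Then $\Sigma=\{\sigma:\ m_\sigma\in\mathcal F_d,\ (\int m_\sigma)^2\le N\theta/2\}$ is symmetric and has at least $2^{N-1}$ elements.*

*Proof.* Symmetry is clear. Draw $\sigma$ uniformly. For $\max_i\beta_i\le\min(D,r)$, admissibility gives
$$
\theta\sum_{\nu\in\mathcal I}\big(\partial^\beta\phi_\nu(x)\big)^2
\le\frac1{A_d}\prod_{i=1}^d\sum_{j=1}^J\lambda_j\,\phi_j^{(\beta_i)}(x_i)^2\le\frac{M_\beta^2}{A_d}.
$$
By Hoeffding's inequality, $\mathbb P(|\partial^\beta m_\sigma(x)|>M_\beta/2)\le2e^{-A_d/8}$.

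A polynomial $P$ of degree at most $D$ in each variable satisfies Markov's inequality $\|\partial_iP\|_\infty\le2D^2\|P\|_\infty$ on the cube. Hence $\|P\|_\infty$ is at most twice the maximum of $|P|$ on the grid of step $1/(2dD^2)$. A union bound over this grid and over the at most $(D+1)^d$ indices $\beta$ gives $\mathbb P(m_\sigma\notin\mathcal F_d)\le1/4$.

Finally, $\mathbb E(\int m_\sigma)^2=\theta\sum_\nu\langle1,\phi_\nu\rangle^2\le\theta$. So the second condition fails with probability at most $2/N\le1/4$. ∎

**Lemma A.2.** *In the setting of Lemma A.1, let $N\ge34$ and*
$$
\theta=\min\Big\{\frac\tau{A_d},\ \frac1{32\,n\,N^{1-1/s}}\Big\}.
$$

*(i) If $s=2$, every estimator of $T$ or of $S^X$ makes an error of at least $N\theta/4$ with probability at least $1/4$ under some law in $\mathcal P_d$.*

*(ii) If $s=1$, both $\inf_{\widehat m}\sup_{\mathcal P_d}\mathbb E\|\widehat m-m\|^2$ and $R_1(n,d)$ are at least $N\theta/8$.*

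*Proof.* For $\sigma\in\Sigma$, let $P_\sigma$ be the law under which $X$ is uniform, $Y\in\{-1,1\}$ and $\mathbb E[Y|X]=m_\sigma(X)$. Define $P_0$ likewise with $m=0$. Then $dP_\sigma/dP_0=1+y\,m_\sigma(x)$.

Since $N\theta=\|m_\sigma\|^2\le1$, we have $\mathrm{Var}(Y)\ge1/2$, so all these laws belong to $\mathcal P_d$. Under $P_0$ we have $T=S^X=0$. Under $P_\sigma$ we have $T=N\theta$ and $S^X\ge N\theta/2$.

(i) Let $\overline P$ be the average of $P_\sigma^{\otimes n}$ over $\Sigma$, and let $\sigma,\sigma'$ be independent and uniform on $\Sigma$. Using $1+t\le e^t$ and the symmetry of $\Sigma$,
$$
\chi^2(\overline P,P_0^{\otimes n})=\mathbb E(1+\theta\,\sigma\cdot\sigma')^n-1\le\mathbb E\big[\cosh(n\theta\,\sigma\cdot\sigma')-1\big].
$$
The last integrand is nonnegative, so replacing $\Sigma$ by the whole cube costs at most a factor $4$. Thus
$$
\chi^2(\overline P,P_0^{\otimes n})\le4\big(e^{n^2\theta^2N/2}-1\big)<1,
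$$
and the total variation distance is at most $1/2$. The test that compares an estimator with $N\theta/4$ therefore has error probabilities summing to at least $1/2$. This proves (i).

(ii) A Hamming ball of radius $N/4$ has at most $2^Ne^{-N/8}$ points. So $\Sigma$ contains a set $\Sigma_0$ of at least $e^{N/8}/2$ points such that $\|m_\sigma-m_{\sigma'}\|^2\ge N\theta$ for distinct $\sigma,\sigma'\in\Sigma_0$. Also,
$$
\mathrm{KL}(P_\sigma^{\otimes n},P_0^{\otimes n})\le n\,\chi^2(P_\sigma,P_0)=nN\theta\le N/32 .
$$
By Fano's inequality, any guess of a uniformly drawn $\sigma\in\Sigma_0$ is wrong with probability at least
$$
1-\frac{N/32+\log2}{N/8-\log2}\ge\frac12 .
$$
Apply this to the guess whose $m_\sigma$ is closest to $\widehat m$. It follows that, for every estimator $\widehat m$, the average over $\Sigma_0$ of $\mathbb E_\sigma\|\widehat m-m_\sigma\|^2$ is at least $N\theta/8$.

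A one-step estimator can be written $T_n=n^{-1}\sum_i[Y_i^2-(Y_i-\widehat m_i(X_i))^2]$. Since $\widehat m_i$ is independent of $(X_i,Y_i)$,
$$
\mathbb E|T_n-T|\ge T-\mathbb E[T_n]=\frac1n\sum_{i=1}^n\mathbb E\|\widehat m_i-m\|^2\in[0,\infty].
$$
Averaging over $\Sigma_0$ and applying the previous bound to each $\widehat m_i$ completes the proof. ∎

For a probability vector $w$ on $\{1,\dots,J\}$, write
$$
H(w)=-\sum_jw_j\log w_j,\qquad \ell_Q(w)=-\sum_jw_j\log\lambda_j .
$$
With the convention $\operatorname{tr}Q^0=\operatorname{rank}Q$, the Gibbs variational formula reads
$$
\log\operatorname{tr}Q^q=\max_w\{H(w)-q\,\ell_Q(w)\},\qquad0\le q\le1.\tag{10}
$$

**Lemma A.3.** *For $\gamma>0$,*
$$
\sup_{Q\in\mathcal Q}\ \max_w\ \min\Big\{H(w)-\ell_Q(w),\ \frac{H(w)}s-\gamma\Big\}=-\rho_s(\gamma).
$$

*Proof.* We use Fan's minimax theorem [8] in the following form. Let $F(y,t)$ be real-valued, concave in $y$ on a convex set, and convex and continuous in $t\in[0,1]$. Then $\sup_y\min_tF=\min_t\sup_yF$.

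Put $c_t=1-t+t/s$ and $q_t=(1-t)/c_t$. The inner minimum in the statement equals
$$
\min_{t\in[0,1]}\{c_tH(w)-(1-t)\ell_Q(w)-t\gamma\}.
$$
The expression in braces is concave in $w$ and affine in $t$. Exchanging $\max_w$ and $\min_t$ and using (10), the quantity to compute becomes $\sup_Q\min_tF(Q,t)$, where
$$
F(Q,t)=c_t\log\operatorname{tr}Q^{q_t}-t\gamma .
$$
This function is continuous in $t$, and convex in $t$ as a maximum of affine functions. It is concave in $Q$ because $Q\mapsto\operatorname{tr}Q^q$ is positive and concave for $0<q\le1$, and hence also in the limit $q=0$.

A second exchange gives $\min_t\{c_t\Lambda(q_t)-t\gamma\}$, where $\Lambda(0)=\infty$. As $t$ runs over $[0,1)$, the number $q=q_t$ runs over $(0,1]$, with $c_t=1/(q+s(1-q))$ and $t=s(1-q)c_t$. The minimum is therefore $-\rho_s(\gamma)$. ∎

**Proof of Theorem 4.1.** *Upper bounds.* We have $\mathbb E|T_n^*-T|\le Cn^{-1/2}$. By Corollary 3.3 and Lemma 3.4, the risk of $\widehat T_n$ (for $s=1$) or of $\widetilde T_n$ (for $s=2$) is at most
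$$
Cn^{-1/2}+C\log(n)\,e^{-d\rho_s(\log(n)/d)} .
$$
The second term with $s=1$ also bounds $\mathbb E\|g_I-m\|^2$. The continuity of $\rho_s$ gives the stated exponents. For the index, put $\widehat v_+=\max\{\widehat v,1/(2B)\}$. Then
$$
\widehat v_+\,(S_n-S^X)=(T_n-T)-(\overline Y^2-\mu^2)-S^X(\widehat v_+-v).\tag{11}
$$
By (A2), this gives $\mathbb E|S_n-S^X|\le C(\mathbb E|T_n-T|+n^{-1/2})$.

*The parametric lower bound.* Take $Y\in\{-1,1\}$ and $m(x)=t(2x_1-1)$, with $0\le t\le t_0=\min(1,M_1)/2$. These laws belong to $\mathcal P_d$, and $T=S^X=t^2/3$. The Kullback divergence between two of them is at most $(t-t')^2$. Le Cam's two-point argument with $t=t_0$ and $t'=t_0(1-n^{-1/2})$ bounds the risks for $T$ and $S^X$ below by $cn^{-1/2}$.

*The nonparametric lower bound.* Let $0<\epsilon<\gamma-\rho_s(\gamma)$, which is possible by Lemma 3.1(ii). Lemma A.3 provides $Q$ and $w$, independent of $d$, with
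$$
\min\{H(w)-\ell_Q(w),\ H(w)/s-\gamma\}>-\rho_s(\gamma)-\epsilon .
$$
In particular $H(w)>0$. Choose nonnegative integers $d_j=dw_j+O(1)$ with sum $d$. Let $\mathcal I$ be the set of multi-indices in which each $j$ appears exactly $d_j$ times. By Stirling's formula, $N=e^{dH(w)+o(d)}\to\infty$. All the $\lambda_\nu$, $\nu\in\mathcal I$, have the same value $\tau=e^{-d\ell_Q(w)+o(d)}$. With $\theta$ as in Lemma A.2,
$$
N\theta=\min\Big\{\frac{N\tau}{A_d},\ \frac{N^{1/s}}{32n}\Big\}\ge e^{-d(\rho_s(\gamma)+\epsilon)+o(d)} .\tag{12}
$$
We apply Lemma A.2 and let $\epsilon\to0$. ∎

### A.3 Proof of the remaining results

**Proof of Theorem 4.2.** (i) By Lemma 3.1, there is $\eta\in(0,1/2)$ such that $\rho_s(u)\ge(1/2+\eta)u$ for all $u\ge\gamma$. Corollary 3.3 then gives
$$
N^{1/s}/n+b\le6n^{-1/2-\eta}.\tag{13}
$$
For $s=1$, this implies $\delta\le Cn^{-1/2-\eta}\log n$. For $s=2$, it implies $N\le36n^{1-2\eta}$ and $\delta\le Cn^{-2\eta}\log n$. In both cases, Lemma 3.4 bounds the distance to the oracle by $Cn^{-1/2-\eta}\log n$. It remains to decrease $\eta$.

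(ii) Let $d'=\lceil\log(n)/\gamma\rceil\le d$. Carry out the construction leading to (12) in dimension $d'$, with $\epsilon$ so small that $\rho_s(\gamma)+\epsilon<\gamma/2$. Since $M_0=1$, the functions $m_\sigma$, $\sigma\in\Sigma$, belong to $\mathcal F_d$ when viewed as functions of $d$ variables. Their inner products and likelihood ratios are unchanged, so the proof of Lemma A.2 applies as it stands. Together with (12), this gives the claim. ∎

**Proof of Corollary 4.3.** By Theorem 4.2(i), $T_n-T=n^{-1}\sum_i\zeta_i+o_{\mathbb P}(n^{-1/2})$. The fourth moment of $\zeta$ is bounded, so Lyapunov's theorem applies.

Next, $\widehat v_+=\widehat v$ with probability tending to one, and
$$
\overline Y^2-\mu^2=2\mu(\overline Y-\mu)+O_{\mathbb P}(1/n),\qquad
\widehat v=\frac1n\sum_i(Y_i-\mu)^2+O_{\mathbb P}(1/n).
$$
By (11), $S_n-S^X=n^{-1}\sum_i\xi_i+o_{\mathbb P}(n^{-1/2})$. The uniform integrability of $Y^4$ gives Lindeberg's condition. ∎

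**Proof of Proposition 4.4.** The class $\mathcal C_d^\alpha$ contains the class $\mathcal F_d$ with $r=\infty$, which proves (i).

For (ii), suppose first that $1/(2s)<a<1$. We may take $\alpha=\lceil ad\rceil$. Let $\mathcal E$ consist of the piecewise polynomials of total degree less than $\alpha$ on the partition of $[0,1]^d$ into $l^d$ equal cubes. For $l\ge eL/(2a)$, Taylor's formula at the centers gives
$$
N\le(2^{1+a}l)^d,\qquad
b\le\Big(\frac{(dL/(2l))^\alpha}{\alpha!}\Big)^2\le\Big(\frac{eL}{2al}\Big)^{2ad}.
$$
Choose $\kappa\in(1/(4a),s/2)$ and $l=\lceil n^{\kappa/d}\rceil$. When $\log(n)/d$ is large, $N\le C^dn^\kappa$ and $b\le C^dn^{-2a\kappa}$. Hence (13) holds for some $\eta>0$ as soon as $\log(n)/d$ exceeds a constant $\overline\gamma_s(a)$. We conclude as in Theorem 4.2(i).

Now let $a\ge1$ and $r=\lfloor a\rfloor$. Then $\mathcal C_d^\alpha$ is contained in the class $\mathcal F_d$ of order $r$, and we take for $\overline\gamma_s(a)$ the constant (4) of that class. Denote the corresponding function (2) by $\Lambda_r$. It decreases with $r$ and is at least $\Lambda_\infty$. By (4), it suffices to show that $\Lambda_r(q)\to\Lambda_\infty(q)$ for each $q\in(0,1)$.

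Fix $u$ with $(2u+1)q>1$, and let $r\ge u$. If $\psi$ is admissible at order $r$, then $\mathsf B_r\psi$ is admissible at order $\infty$, by (5). By (5), (6) and (7),
$$
\operatorname{tr}Q_\psi^q-\operatorname{tr}Q_{\mathsf B_r\psi}^q\le\sum_{j\ge1}\min\big\{L/\sqrt r,\ C_uj^{-2u-1}\big\}^q .
$$
The right-hand side does not depend on $\psi$, and it tends to zero by dominated convergence. ∎

**Proof of Proposition 6.1.** *Upper bounds.* Let $(P_j)_{j\ge0}$ be the orthonormal Legendre polynomials on $[0,1]$. For an admissible $\psi$, Rodrigues' formula and $j$ integrations by parts give
$$
\langle P_j,Q_\psi P_j\rangle=\frac{2j+1}{(j!)^2}\,\Big|\int_0^1\psi^{(j)}(x)\,x^j(1-x)^j\,dx\Big|^2\le\frac1{n_j},
\qquad n_j=(2j+1)\Big(\frac{(2j)!}{j!}\Big)^2 .
$$
Jensen's inequality gives $\operatorname{tr}Q^q\le\sum_j\langle P_j,QP_j\rangle^q$, so $e^{\Lambda(q)}\le\sum_jn_j^{-q}$.

The first values of $n_j$ are $1$, $12$, $720$, $100800$ and $25401600$. For $j\ge4$, we have $n_{j+1}/n_j=4(2j+1)(2j+3)\ge396$. Summing, we find $e^{\Lambda(1/3)}<1.58$ and $e^{\Lambda(1/4)}<1.81$. By (4),
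$$
e^{\gamma_2}\le e^{2\Lambda(1/3)}<2.5,\qquad e^{\gamma_1}\le e^{4\Lambda(1/4)}<11 .
$$

*Lower bounds.* Take
$$
\psi(x)=\tfrac12\big(1,\ \sqrt3\cos(x-\tfrac12),\ \sqrt3\sin(x-\tfrac12)\big).
$$
This family and all its derivatives have norm at most one. By (5) and (6), its Bernstein polynomials are admissible and their eigenvalues converge to those of $Q=Q_\psi$. Hence (10) gives $\Lambda(q)\ge H(w)-q\ell_Q(w)$ for every $w$.

One eigenvalue of $Q$ is $\frac38(1-\sin1)$. The other two have sum $1-\frac38(1-\sin1)$ and product $\frac3{16}\big(\frac{1+\sin1}2-4\sin^2\frac12\big)$. In decreasing order, the three eigenvalues therefore exceed $0.94$, $0.059$ and $0.00026$.

For $w=(0.71,\,0.26,\,0.03)$, we have $H(w)>0.698$ and $\ell_Q(w)<1.03$. So $\Lambda(q)\ge0.698\,(1-3q/2)$, and $\gamma_2\ge0.698>\log2$.

For $w=(0.58,\,0.32,\,0.10)$, we have $H(w)>0.91$ and $\ell_Q(w)<1.77$. So $\Lambda(q)\ge0.91\,(1-2q)$, and $\gamma_1\ge1.82>\log6$. ∎
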